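# Minimum-cost Intervention Design under a Given Cost Function

Claude

*Autonomous unpublished manuscript*

## Abstract

When a causal effect is not identifiable from observations, one may ask for the cheapest interventions that identify it. Akbari, Etesami and Kiyavash showed that, for a single c-component, this problem is NP-hard with equal costs, and is solvable in polynomial time when each variable costs more than all cheaper variables together. We determine what happens for every other cost function. The answer is governed by one number, the *width* $W$, which counts subsets of nearly equal cost. Up to polynomial factors, $W$ identifiability tests are necessary and sufficient for one c-component, and the worst case for $k$ c-components is $2^kW$. We compute the width of several classes of costs, and express their optimal running times exactly in terms of that of circuit satisfiability. We also show that the known polynomial case is nearly sharp: the problem becomes NP-hard when the costs $2^j$ are perturbed by a relative amount $2^{-|V|^{1-\varepsilon}}$.

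## 1 Introduction

Latent confounders often prevent a causal effect from being computed from observational data. The obstructions are graphical structures called hedges (Shpitser and Pearl, 2006), and experiments can remove them (Lee et al., 2019; Kivva et al., 2022). Akbari, Etesami and Kiyavash (2022), henceforth AEK, assigned a cost to each variable and asked for the cheapest experiments that identify a given effect.

AEK proved that this problem is NP-hard, even with equal costs. They gave an exact algorithm that discovers hedges one at a time, and reduced a query with $k$ c-components to $2^k-1$ runs of that algorithm. Elahi et al. (2024) exhibited graphs with exponentially many minimal hedges, and obtained faster solvers through MAX-SAT and integer programming.

In their Appendix D.3, AEK observed that the cost function alone can make the problem easy. If the costs are *superincreasing*, as $2,4,8,\dots$ are, then a greedy procedure finds the cheapest single experiment on every graph. This leaves open everything between equal and superincreasing costs, such as the costs $1.9^j$ or the Fibonacci numbers. We know of no later result in this range. Our contributions are the following, where $n$ counts the variables of positive finite cost.

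- For **every** cost vector of width $W$, we construct graphs on which any algorithm needs $\Omega(W)$ identifiability tests, and on which the exact algorithm of AEK needs $W$ iterations. We give an algorithm that uses at most $n^2W+1$ tests on every graph.
- We transfer this characterization to algorithms that see the whole graph. For a class of costs whose width grows as $\gamma^n$, the optimal base of the running time is exactly $\gamma^\sigma$, where $2^\sigma$ is the optimal base for circuit satisfiability.
- We find $\gamma$ for geometric costs, and for costs that dominate only the next $m$ cheaper costs. We also prove that no growth ratio below $2$ ensures polynomial time unless P = NP.
- For $k$ c-components, we show that the factor $2^k$ of AEK is necessary in the number of tests, up to polynomial factors, and that it multiplies the width.

We borrow several ideas. The width is a concentration function in the sense of Littlewood and Offord (Erdős, 1945). Hiding one member of an antichain is a classical oracle argument (Hausmann and Korte, 1978). We eliminate negations by a weighted form of the slice construction of Berkowitz (1982), using the threshold circuits of Beimel and Weinreb (2006). Our use of hashing follows Valiant and Vazirani (1986). The geometric case rests on a theorem of Shmerkin (2019).

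## 2 Terminology & Problem Description

Let $\mathcal G$ be a semi-Markovian graph on $V$, that is, a directed acyclic graph with additional bidirected edges. We write $\mathcal G_{[F]}$ for the subgraph induced by $F$. It is a *c-component* if its bidirected edges connect it. The query is $Q[S]=P(S\mid do(V\setminus S))$, and we call the elements of $S$ *outcomes*.

Suppose $\mathcal G_{[S]}$ is a c-component. A *hedge* for $Q[S]$ is a set $F\supsetneq S$ such that $\mathcal G_{[F]}$ is a c-component and every vertex of $F$ has a directed path to $S$ inside $F$. We use the following known criterion.

**Fact 1** (Lee et al., 2019; Kivva et al., 2022; see Elahi et al., 2024, Proposition 1). *Let $S_1,\dots,S_k$ be the maximal c-components of $\mathcal G_{[S]}$. A collection $\mathbf A$ of intervention sets identifies $Q[S]$ if and only if, for each $j$, some $A\in\mathbf A$ is disjoint from $S_j$ and meets every hedge for $Q[S_j]$.*

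As in AEK, $\mathbf{ID_1}(S)$ is the family of sets $A$ such that $\{A\}$ identifies $Q[S]$. Membership can be decided in polynomial time.

### 2.1 Problem Description

Each vertex has a cost $\mathbf C(v)\in\mathbb Q_{\ge0}\cup\{\infty\}$, where $\infty$ marks a variable that cannot be intervened upon. The goal is to find an identifying collection that minimizes $\sum_{A\in\mathbf A}\sum_{v\in A}\mathbf C(v)$, or to report that none has finite cost. We denote the optimum by OPT and the bit length of the instance by $L$.

The *cost vector* $c=(c_1\ge\dots\ge c_n)$ lists the positive finite costs. We identify the corresponding variables with $[n]$, and put $c(A)=\sum_{j\in A}c_j$. We scale costs to integers when convenient, and write $|c|$ for the bit length of $c$.

**Definition 2** (Width). For $i\in[n]$ and a number $T$, the *window* with ground set $[i]$ is
$$X(i,T)=\{A\subseteq[i]:\ T-c_i<c(A)\le T\}.$$
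The *width* of $c$ is $W(c)=\max_{i,T}|X(i,T)|$, with $W=1$ if $n=0$.

Three properties follow directly from the definition.

- **(W1)** Adding a new element of $[i]$ to a member of $X(i,T)$ raises its cost above $T$.
- **(W2)** For an integer $r\ge0$, a closed interval of length at most $rc_i$ contains the costs of at most $(r+1)W(c)$ subsets of $[i]$.
- **(W3)** Deleting entries of $c$ does not increase the width.

For a largest window we always take $T$ to be the cost of a member, so that $0\le T\le c([n])$.

An *identifiability test* submits a set $A$ of finite cost and learns for which $j$ we have $A\in\mathbf{ID_1}(S_j)$. A *test-based* algorithm knows the costs and the sets $S_j$, and learns about the graph only through tests. The greedy procedure of AEK is essentially of this kind. Bounds on tests refer to such algorithms. Bounds on running time refer to arbitrary algorithms.

## 3 Single C-component Identification

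In this section $\mathcal G_{[S]}$ is a c-component. By Fact 1, one experiment suffices and it avoids $S$, so we give the outcomes infinite cost. All proofs are in Appendix B.

### 3.1 Hardness

We first program identifiability. A monotone circuit consists of input nodes, constants, and AND and OR gates of fan-in two. We identify sets with their indicator vectors.

**Lemma 3.** *Let $s_1,\dots,s_k$ be distinct elements of a finite set $U$. For each $j$, let $D_j$ be a monotone circuit with inputs from $U\setminus\{s_j,\dots,s_k\}$. One can construct in polynomial time a graph on $V\supseteq U$, with $O(\sum_j|D_j|)$ new vertices and no edges inside $U$, such that for all $A\subseteq U$,*
$$A\in\mathbf{ID_1}(\{s_j\})\iff s_j\notin A\ \text{ and }\ D_j(A)=1.$$
*No parent of $s_j$ is joined to $s_j$ by a bidirected edge.*

Inside a window, monotonicity is no restriction. Consider one or two windows with disjoint ground sets, each with its own cost vector. We classify a set $A$ by its intersections with the ground sets:

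- $A$ is *low* if some intersection costs too little to belong to its window;
- $A$ is *inside* if every intersection belongs to its window;
- $A$ is *high* otherwise.

**Lemma 4.** *Given any Boolean circuit $\psi$ on the union of the ground sets, one can construct in polynomial time a monotone circuit $D_\psi$ that equals $0$ on low sets, $\psi$ on inside sets, and $1$ on high sets.*

Fix $c$ and a window $X=X(i,T)$. Apply Lemma 3 to $D_\psi$ with $U=[n]\cup\{s\}$, and give all vertices outside $[n]$ infinite cost. The resulting instance $\mathcal G_\psi$ has one outcome, cost vector $c$, and polynomial size. A set of cost at most $T$ is not high, so
$$\mathrm{OPT}(\mathcal G_\psi)\le T\iff \psi\text{ accepts a member of }X.\tag{1}$$

**Theorem 5.** *For every cost vector $c$ with $W(c)\ge2$, there are single-outcome instances with cost vector $c$ and size $|c|^{O(1)}$ for which the following hold.*

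1. *Every deterministic test-based algorithm needs $W(c)$ tests in the worst case. Every randomized one with error at most $1/3$ needs $W(c)/3$.*
2. *In one of the instances, every family of hedges whose cheapest hitting set costs OPT has at least $W(c)$ members. Hence Algorithm 2 of AEK performs at least $W(c)$ iterations, however it chooses its hedges.*

The same instances are hard when the graph is visible.

**Theorem 6.** *Given $c$, $i$, $T$ and a Boolean circuit $\Phi$ with $N$ inputs, one can construct in randomized polynomial time a single-outcome instance with cost vector $c$ and the following properties. If $\Phi$ is unsatisfiable, then $\mathrm{OPT}>T$. If $\Phi$ is satisfiable and $|X(i,T)|\ge2^N$, then $\mathrm{OPT}\le T$ with probability at least $1/2$.*

### 3.2 Exact Algorithm

Call $A\subseteq[n]$ *feasible* if $A$, together with all zero-cost variables outside $S$, belongs to $\mathbf{ID_1}(S)$. Supersets of feasible sets are feasible. Let $R_i=\{i+1,\dots,n\}$. Our algorithm decides on the expensive variables first, and discards a partial solution once the remaining variables cannot make up for its excess cost.

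> **Algorithm Prune.**
> 1. If $[n]$ is infeasible, report this and stop. Otherwise set $\mathcal L_0=\{\emptyset\}$.
> 2. For $i=1,\dots,n$:
>    - $\mathcal K_i\gets\{A\cup\{i\}:A\in\mathcal L_{i-1}\}\cup\{A\in\mathcal L_{i-1}:A\cup R_i\text{ is feasible}\}$;
>    - $\mu_i\gets\min_{A\in\mathcal K_i}c(A)$;
>    - $\mathcal L_i\gets\{A\in\mathcal K_i:c(A)\le\mu_i+c(R_i)\}$.
> 3. Return a member of $\mathcal L_n$.

**Theorem 7.** *Prune finds a cheapest feasible set with at most $n^2W(c)+1$ tests, in time $W(c)L^{O(1)}$. If OPT is finite, some family of at most $n^2W(c)$ hedges has a cheapest hitting set of cost OPT.*

Both parts of Theorem 5 are therefore tight within a factor $O(n^2)$, for each individual cost vector. We also obtain a classification of the polynomial cases.

**Corollary 8.** *Let $\mathcal C$ be any set of cost vectors. If $W(c)\le|c|^{O(1)}$ on $\mathcal C$, then the problem restricted to $\mathcal C$ is solvable in polynomial time.*

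*Otherwise it is not, unless the following holds for infinitely many $N$: satisfiability of circuits with $N$ inputs and size $M$ can be decided in randomized time $2^{o(N)}M^{O(1)}$, given $2^{o(N)}$ bits of advice that depend only on $N$.*

### 3.3 Optimal Running Time

A refutation of the Exponential Time Hypothesis has recently been announced (see Kundu et al., 2026). We therefore state the running time as an identity that needs no hypothesis. Let $\sigma$ be the infimum of all $\sigma'\ge0$ such that satisfiability of general circuits with $N$ inputs and size $M$ can be decided, with bounded error, in time $2^{\sigma'N}M^{O(1)}$. We know of no bound better than $\sigma\le1$.

**Definition 9** (Growth rate). A class $\mathcal C$ of cost vectors has *growth rate* $\gamma>1$ if:

1. every block of consecutive entries of a member is a member;
2. members of length $n$ have width at most $\gamma^{n+o(n)}$;
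3. in randomized time $n^{O(1)}$, one can produce a member of length $n$ and a pair $(i,T)$ such that $|X(i,T)|\ge\gamma^{n-o(n)}$ with probability at least $1/2$.

**Theorem 10.** *Let $\mathcal C$ have growth rate $\gamma$. The infimum of all $\beta\ge1$ such that the problem restricted to $\mathcal C$ is solvable with bounded error in time $\beta^nL^{O(1)}$ equals $\gamma^\sigma$.*

Thus Prune can be improved exponentially on such a class if and only if exhaustive search for circuit satisfiability can.

## 4 Special Cost Functions

We now weaken the hypothesis of AEK. Call $c$ *$m$-separated* if
$$c_j\ge c_{j+1}+\dots+c_{j+m}\quad\text{for all }j,$$
where $c_l=0$ for $l>n$. Every cost vector is $1$-separated, and superincreasing costs are $m$-separated for all $m$. With $\varphi=(1+\sqrt5)/2$, put
$$\gamma_2=\sqrt\varphi,\qquad\gamma_m=2^{1/(m+1)}\quad(m\ge3).$$

**Theorem 11.** *For $m\ge2$, every $m$-separated vector of length $n$ has width at most $4\gamma_m^n$. This bound is attained up to an absolute constant factor.*

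The proof uses branching trees like those in the study of $\beta$-expansions (Feng and Sidorov, 2011). Related extremal rates are known for the golden and multinacci Bernoulli convolutions (Hu, 1997; Feng, 2005). Here the bound holds for all separated sequences, without self-similarity.

**Proposition 12.** *For rational $1<\alpha<2$, geometric costs $c_j=\alpha c_{j+1}$ have width $(2/\alpha)^{n\pm o(n)}$.*

**Corollary 13.** *The following classes have the stated growth rates. For each, the optimal number of tests is $\gamma^{n\pm o(n)}$, and the optimal base of the running time is $\gamma^\sigma$.*

| Costs | $\gamma$ |
|---|---|
| arbitrary, or all equal | $2$ |
| geometric, with rational ratio $1<\alpha<2$ | $2/\alpha$ |
| $2$-separated, or consecutive Fibonacci numbers | $\sqrt\varphi\approx1.272$ |
| $m$-separated, $m\ge3$ | $2^{1/(m+1)}$ |

Wider spacing does not always help. Fibonacci costs grow faster than $1.6^j$, yet they need about $1.272^n$ tests, against about $1.25^n$.

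The next result concerns the example $\mathbf C(v_j)=2^j$ of AEK. In it, every vertex has finite cost.

**Theorem 14.** *For every $\varepsilon\in(0,1)$, the problem is NP-hard on single-outcome instances whose vertices $v_1,\dots,v_{|V|}$ satisfy*
$$(1-\delta)2^j\le\mathbf C(v_j)\le2^j,\qquad\delta=2^{-|V|^{1-\varepsilon}}.$$
*In particular, for every $\alpha<2$ it is NP-hard when consecutive costs have ratio at least $\alpha$.*

The size of this perturbation is nearly optimal. If $\delta\le2^{-m}$, such costs are $m$-separated. Taking $m=\lceil|V|/\log_2|V|\rceil$ gives width $O(|V|)$, and Prune then runs in polynomial time.

## 5 General Subset Identification

Now let $\mathcal G_{[S]}$ have $k$ maximal c-components. Outcomes may be intervened upon, and their positive finite costs are part of the cost vector. AEK solve one single-experiment problem for each of the $2^k-1$ nonempty groups of c-components. We show that this search cannot be avoided, or shared with the search among near-ties.

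**Theorem 15.** *An optimal collection can be found with at most $(2^k-1)(n^2W(c)+1)$ tests.*

*Conversely, let $c$ be any nonempty cost vector and let $k\ge3$. The vector $c'=(2c([n]),c_1,\dots,c_n)$ has width $W(c)$. On instances with cost vector $c'$ and $k$ c-components, every test-based algorithm with error at most $1/3$ needs, in the worst case, at least*
$$\frac13\binom{k-2}{\lfloor(k-2)/2\rfloor}W(c)=\Omega\!\left(\frac{2^kW(c)}{\sqrt k}\right)$$
*tests.*

The same construction shows that the greedy result of AEK does not extend from one experiment to collections of experiments, unless P = NP.

**Corollary 16.** *With an unbounded number of c-components, the problem is NP-hard even when the costs of all vertices are distinct powers of two.*

## 6 Concluding Remarks

We showed that a cost function helps in intervention design to the extent that it excludes near-ties between subsets. The width determines the number of tests and of hedges for each cost vector, and it determines the running time of the classes above relative to circuit satisfiability.

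Our exponents are measured in the number of variables of positive finite cost, and the hard graphs contain polynomially many further vertices. We make no claim about the best base as a function of $|V|$. For several c-components, our matching bounds concern tests and not running time.

## References

- S. Akbari, J. Etesami, N. Kiyavash. Experimental design for causal effect identification. arXiv:2205.02232, 2022.
- A. Beimel, E. Weinreb. Monotone circuits for monotone weighted threshold functions. *Inform. Process. Lett.* 97, 2006.
- S. Berkowitz. On some relationships between monotone and non-monotone circuit complexity. Technical report, University of Toronto, 1982.
- S. Elahi, S. Akbari, J. Etesami, N. Kiyavash, P. Thiran. Fast proxy experiment design for causal effect identification. arXiv:2407.05330, 2024.
- P. Erdős. On a lemma of Littlewood and Offord. *Bull. Amer. Math. Soc.* 51, 1945.
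- D.-J. Feng. The limited Rademacher functions and Bernoulli convolutions associated with Pisot numbers. *Adv. Math.* 195, 2005.
- D.-J. Feng, N. Sidorov. Growth rate for beta-expansions. *Monatsh. Math.* 162, 2011.
- D. Hausmann, B. Korte. Lower bounds on the worst-case complexity of some oracle algorithms. *Discrete Math.* 24, 1978.
- T.-Y. Hu. The local dimensions of the Bernoulli convolution associated with the golden number. *Trans. Amer. Math. Soc.* 349, 1997.
- Y. Kivva, E. Mokhtarian, J. Etesami, N. Kiyavash. Revisiting the general identifiability problem. *UAI*, 2022.
- M. Kundu, F. Panolan, S. Saurabh, J. Xue, M. Zehavi. After ETH: foundations of subexponential parameterized algorithms. arXiv:2612.03668, 2026.
- S. Lee, J. Correa, E. Bareinboim. General identifiability with arbitrary surrogate experiments. *UAI*, 2019.
- P. Shmerkin. On Furstenberg's intersection conjecture, self-similar measures, and the $L^q$ norms of convolutions. *Ann. of Math.* 189, 2019.
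- I. Shpitser, J. Pearl. Identification of joint interventional distributions in recursive semi-Markovian causal models. *AAAI*, 2006.
- L. Valiant, V. Vazirani. NP is as easy as detecting unique solutions. *Theoret. Comput. Sci.* 47, 1986.

## Appendix A. Auxiliary Results

This appendix states two results from the literature. Appendix B proves our statements in order of appearance.

**Fact 17** (Beimel and Weinreb, 2006). *For nonnegative integers $w_1,\dots,w_n$ and an integer $K$, given in binary, a monotone circuit for $[\sum_jw_jx_j\ge K]$ can be constructed in polynomial time.*

We recall a construction. The case $K\le0$ is trivial. Otherwise choose $2^B$ larger than $K$ and every $w_j$, and add the constant summand $2^B-K$. In columnwise addition, the carries satisfy $\kappa_0=0$ and $\kappa_{b+1}=\lfloor(\kappa_b+e_b)/2\rfloor\le n+1$, where $e_b$ counts the selected summands whose bit $b$ is set. The required function is $[\kappa_B\ge1]$. Represent the carries in unary. Each digit $[\kappa_{b+1}\ge r]$ says that at least $2r$ of at most $2n+2$ wires are on, and such unweighted thresholds have monotone circuits of size $O(n^2)$.

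**Fact 18** (Shmerkin, 2019, Theorem 1.5 and the remark before it). *Let $\lambda\in(1/2,1)$ be rational, and let $\nu_\lambda$ be the law of $\sum_{j\ge0}\pm\lambda^j$ with independent uniform signs. For every $\varepsilon>0$ there is $K$ such that $\nu_\lambda(B(x,r))\le Kr^{1-\varepsilon}$ for all $x\in\mathbb R$ and $r\in(0,1]$.*

## Appendix B. Proofs

### Proof of Lemma 3

For each $j$ we build a gadget with its own new vertices. Write $s=s_j$. Create a vertex $t$ with $t\to s$. For each node $g$ of $D_j$, create $v_g$ with $v_g\leftrightarrow s$, and proceed as follows.

- If $g$ reads $x\in U$, create $h_g$, and add $v_g\to x\to h_g\to t$ and $x\leftrightarrow h_g\leftrightarrow s$.
- If $g$ is the constant $0$, add $v_g\to t$. If it is the constant $1$, add nothing.
- If $g$ is a gate with operands $a,b$, create $p_g$ and $q_g$, with $p_g\leftrightarrow v_a$ and $q_g\leftrightarrow v_b$. For AND, add $v_g\to p_g\to t$ and $v_g\to q_g\to t$. For OR, add $v_g\to p_g\to q_g\to t$.

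Finally add $t\leftrightarrow v_o$, where $o$ is the output node.

The graph is acyclic. A topological order lists all $v$-vertices, then all $p$-vertices, then all $q$-vertices, and then the non-outcomes of $U$. After these it lists, for $j=1,\dots,k$, the $h$-vertices of gadget $j$, its vertex $t$, and $s_j$. The parents of $s_j$ are its own $t$ and some $v$-vertices of later gadgets. None of them has a bidirected edge to $s_j$.

If $s\in A$, the claim follows from Fact 1. Assume $s\notin A$.

*Case $D_j(A)=0$.* Let $F$ contain $s$, $t$, and the following vertices for each node $g$ of value $0$:

- the vertex $v_g$;
- $x$ and $h_g$, if $g$ reads $x$;
- both $p_g$ and $q_g$, if $g$ is an OR gate;
- one of $p_g,q_g$ whose operand has value $0$, if $g$ is an AND gate.

By construction, every vertex of $F$ has both a directed and a bidirected path to $s$ inside $F$. Also $F\cap A=\emptyset$. Hence $A$ misses a hedge.

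*Case $D_j(A)=1$.* Suppose that $F$ is a hedge for $Q[\{s\}]$ disjoint from $A$. Each vertex of $F\setminus\{s\}$ has a child in $F$ and a bidirected neighbour in $F$. We show by induction that $v_g\notin F$ whenever $g$ has value $1$.

- If $g$ is an input node, the only child of $v_g$ lies in $A$. If $g$ is the constant $1$, then $v_g$ has no child.
- If $g$ is an AND gate, then $v_a,v_b\notin F$. These are the only bidirected neighbours of $p_g$ and $q_g$, so neither child of $v_g$ is in $F$.
- If $g$ is an OR gate, then $v_g\in F$ forces $p_g\in F$ and then $q_g\in F$. This forces $v_a,v_b\in F$, although one operand has value $1$.

Thus $v_o\notin F$, and so $t\notin F$. As $F$ contains a parent of $s$, it contains a $v$-vertex of some gadget $l>j$. It then contains a bidirected neighbour of that vertex, which is either $s_l$ or a $t$-, $p$- or $q$-vertex of gadget $l$. A directed path from such a vertex to $s_j$ would contain $s_l$. This contradicts the topological order. ∎

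### Proof of Lemma 4

Push all negations of $\psi$ to the inputs, which at most doubles its size. For $j$ in the ground set of a window $X(i,T)$, replace $\neg x_j$ by
$$\theta_j(A)=\big[\,c\big((A\cap[i])\setminus\{j\}\big)>T-c_i\,\big].$$
Suppose $A\cap[i]\in X(i,T)$. If $j\notin A$, then $\theta_j(A)=1$. If $j\in A$, the displayed cost is at most $T-c_j\le T-c_i$, so $\theta_j(A)=0$. By Fact 17, we obtain a monotone circuit $\psi^+$ that agrees with $\psi$ on inside sets. Put
$$D_\psi=\bigwedge\big[c(A\cap[i])>T-c_i\big]\ \wedge\ \Big(\psi^+\vee\bigvee\big[c(A\cap[i])>T\big]\Big),$$
where the conjunction and disjunction range over the windows. This has the required values, and Fact 17 applies to the remaining thresholds. ∎

### Proof of Theorem 5

Take a largest window $X=X(i,T)$. Let $\mathcal G_0$ be the instance for $\psi\equiv0$. For $B\in X$, let $\mathcal G_B$ be the instance whose circuit $\psi$ accepts only $B$. Pad these graphs with isolated vertices of infinite cost so that they share a vertex set. By (1),
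$$\mathrm{OPT}(\mathcal G_B)\le T<\mathrm{OPT}(\mathcal G_0).$$

*Part 1.* A test $A$ has different answers in $\mathcal G_0$ and $\mathcal G_B$ only if $A\cap[i]=B$. A deterministic algorithm run on $\mathcal G_0$ must therefore make such a test for every $B\in X$.

Now consider a randomized algorithm that makes at most $q$ tests. For some $B$, the probability that it makes such a test on $\mathcal G_0$ is at most $q/|X|$. Its output distributions on $\mathcal G_0$ and $\mathcal G_B$ are then within total variation distance $q/|X|$. No output is correct for both instances, so $q/|X|\ge1/3$.

*Part 2.* The feasible sets of $\mathcal G_0$ are exactly the high sets. By (W1), the union of two distinct members of $X$ is high. Hence OPT is finite, and no hedge is missed by two members of $X$.

Suppose the cheapest hitting set of a family of hedges costs $\mathrm{OPT}>T$. Then every $B\in X$ misses some member of the family, so the family has at least $|X|$ members.

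Algorithm 2 of AEK first takes all parents of $s$ that have a bidirected edge to $s$, and here there are none. It then adds one hedge per iteration, and stops only when a cheapest hitting set of its hedges is feasible. That set costs at least OPT, so the bound applies. ∎

### Proof of Theorem 6

Choose a uniformly random affine map $H:\mathbb F_2^i\to\mathbb F_2^N$, and output $\mathcal G_\psi$ for $\psi=\Phi\circ H$. If $\Phi$ is unsatisfiable, (1) gives $\mathrm{OPT}>T$.

Otherwise fix a satisfying assignment $y$, and let $Y$ count the sets $A\in X(i,T)$ with $H(A)=y$. These events are pairwise independent, and $\mu=\mathbb EY=|X(i,T)|2^{-N}\ge1$. Therefore
$$\Pr[Y>0]\ge\frac{\mu^2}{\mathbb EY^2}\ge\frac{\mu^2}{\mu^2+\mu}\ge\frac12 .$$
Now apply (1). ∎

### Proof of Theorem 7

By induction, $A\cup R_i$ is feasible for every $A\in\mathcal K_i$. Hence $\mathrm{OPT}\le\mu_i+c(R_i)$.

Let $A^*$ be optimal, and suppose $A^*\cap[i-1]\in\mathcal L_{i-1}$. The set $(A^*\cap[i])\cup R_i$ contains $A^*$ and is thus feasible, so $A^*\cap[i]\in\mathcal K_i$. Its cost is at most OPT, so it belongs to $\mathcal L_i$. At $i=n$ we get $\mu_n=\mathrm{OPT}$, and every member of $\mathcal L_n$ is optimal.

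The costs in $\mathcal L_i$ lie in an interval of length $c(R_i)\le(n-i)c_i$. By (W2), $|\mathcal L_i|\le nW(c)$. After the first test, there is one test for each member of $\mathcal L_0,\dots,\mathcal L_{n-1}$. This gives the bounds on tests and time.

For each failed test, select a hedge that the tested set misses. Hitting all the selected hedges is a condition closed under supersets, and it agrees with feasibility on every tested set. The argument above applies to any condition closed under supersets. Hence the hitting set problem has the same optimum. ∎

### Proof of Corollary 8

The first assertion follows from Theorem 7. If the width is not polynomially bounded, then $\mathcal C$ contains a sequence along which $\log W(c)/\log|c|\to\infty$. Put $N=\lfloor\log_2W(c)\rfloor$, so that $|c|=2^{o(N)}$. Use $c$ and the pair $(i,T)$ of a largest window as advice. Theorem 6 then produces instances of size $2^{o(N)}M^{O(1)}$. Solving two independent such instances decides satisfiability with error at most $1/4$. ∎

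### Proof of Theorem 10

*Lower bound.* Suppose time $\beta^nL^{O(1)}$ is achievable, and fix $\varepsilon>0$. Given a circuit with $N$ inputs, take $n=\lceil(1+\varepsilon)N/\log_2\gamma\rceil$. For large $N$, condition 3 supplies a window of size at least $2^N$ with probability at least $1/2$. Theorem 6, repeated a constant number of times, then decides satisfiability in time $\beta^nM^{O(1)}$. Thus $\sigma\le(1+\varepsilon)\log\beta/\log\gamma$. Letting $\varepsilon\to0$ gives $\beta\ge\gamma^\sigma$.

*Upper bound.* Fix a rational $\gamma'>\gamma$, and fix $\sigma'>\sigma$. We decide whether $\mathrm{OPT}\le T$. If it is, then some feasible set $A$ is inclusion-maximal among the sets of cost at most $T$. We show that such a set has a short description.

The case $A=[n]$ is checked separately. Otherwise, let $l$ be the largest index missing from $A$. Then $A\supseteq R_l$, and maximality gives $T-c(A)<c_l$. For every $j\in[l]$, it follows that
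$$0\le T-c(A\cap[j])<c_l+c(R_j)\le nc_j.\tag{2}$$

Split $[l]$ into at most $\lceil n/b\rceil$ blocks of at most $b=\lceil\sqrt n\rceil$ consecutive indices. Consider the block ending at $j$. Once $A$ is known on the earlier blocks, (2) confines the cost of $A$ on this block to a known interval of length $nc_j$. By (W2) and conditions 1 and 2, only $O(n\gamma'^{\,b})$ subsets of the block have a cost in that interval.

Describe $A$ by $l$ and, for each block, by the rank of its part among these subsets. This takes
$$N=n\log_2\gamma'+O(\sqrt n\log n)$$
bits. A description is decoded by listing the at most $2^b$ subsets of each block. We can therefore construct a circuit with $N$ inputs and size $2^{O(\sqrt n)}L^{O(1)}$ that decodes a set and accepts if it is feasible and costs at most $T$. Apart from the case $A=[n]$, this circuit is satisfiable exactly when $\mathrm{OPT}\le T$.

Binary search over $T$, followed by fixing the input bits one at a time, finds an optimal set with polynomially many amplified satisfiability calls. The total time is $\gamma'^{\,\sigma'n}2^{o(n)}L^{O(1)}$. Let $\gamma'\to\gamma$ and $\sigma'\to\sigma$. ∎

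### Proof of Theorem 11

*Upper bound.* Prefixes of an $m$-separated vector are $m$-separated, so it suffices to bound a nonempty window $X=X(n,T)$. For $0\le j\le n$, put $r_j=c(R_j)+c_n$.

*Claim 1: if $j,l\in[n]$ and $c_l<r_j-c_j$, then $l\ge j+m$.*

First, $r_e\le c_{e-1}$ for $2\le e\le n$. This is clear for $e=n$, and downward induction gives
$$r_e=c_{e+1}+r_{e+1}\le c_{e+1}+c_e\le c_{e-1}.$$
If $j+m>n$, separation gives $r_j-c_j\le c_n$, so no such $l$ exists. If $j+m\le n$, separation gives
$$r_j-c_j\le r_{j+m}\le c_{j+m-1}.\tag{3}$$
Then $c_l<c_{j+m-1}$, which proves the claim.

Form the binary tree whose nodes at depth $j$ are the sets $P=A\cap[j]$ with $A\in X$. Its leaves are the members of $X$. Label a node at depth $j$ by
$$\rho=T-c(P),\qquad\tau=r_j-\rho .$$
Since $P$ extends to a member of $X$, we have $\rho\ge0$ and $\tau>0$. Including element $j$ lowers $\rho$ by $c_j$ and leaves $\tau$ unchanged. Excluding it lowers $\tau$ by $c_j$ and leaves $\rho$ unchanged.

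A *fork with index $j$* is a node at depth $j-1$ with two children. Its labels satisfy $\rho\ge c_j$ and $\tau>c_j$. Given such a fork, let $a$ be the index of the first fork at or below the child that includes $j$. Define $b$ in the same way for the other child. If there is no such fork, use the index $n+2m$, whose cost is $0$.

*Claim 2: $\min(a,b)\ge j+m$. If equality holds, then $\max(a,b)\ge j+2m$.*

Labels never increase down the tree, so $c_a\le\rho-c_j$ and $c_b<\tau-c_j$. As $\rho+\tau=r_{j-1}=r_j+c_j$, we get
$$c_a+c_b<r_j-c_j .$$
This inequality is symmetric, so assume $a\le b$. Either $a=n+2m$ or Claim 1 applies, and in both cases $a\ge j+m$. If $a=j+m$, then $a\le n$, and (3) gives $c_b<r_{j+m}-c_{j+m}$. Again either $b=n+2m$ or Claim 1 applies, and in both cases $b\ge j+2m$.

Put $\gamma=\gamma_m$. We have $\gamma^{m+1}\ge2$ and $\gamma^m\ge\varphi$, because $\varphi^{3/2}>2$ and $2^{3/4}>\varphi$. By Claim 2,
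$$\gamma^{j-a}+\gamma^{j-b}\le\max\{2\gamma^{-m-1},\ \gamma^{-m}+\gamma^{-2m}\}\le1 .$$
A subtree without forks has one leaf. Induction now shows that a fork with index $j$ has at most $\gamma^{n+2m-j}$ leaves below it. Hence $|X|\le\gamma^{2m}\gamma^n\le4\gamma^n$.

*Lower bound for $m\ge3$.* Start with the costs $2^1,\dots,2^n$. Whenever $m+1$ divides $j$, replace $2^j$ by
$$2^j-2^{j-m}=2^{j-1}+\dots+2^{j-m}.\tag{4}$$
In decreasing order, these costs are $m$-separated. In each complete block of $m+1$ consecutive exponents, choose either the top variable or all the others. This gives $2^{\lfloor n/(m+1)\rfloor}$ sets of equal cost.

*Lower bound for $m=2$.* Take the Fibonacci numbers $c_j=F_{n+1-j}$, and form $b=\lfloor n/4\rfloor$ consecutive blocks of four indices, starting at index $1$. For a block starting at $j$, consider three choices:
$$\mathsf P=\{j\},\qquad\mathsf Q=\{j+1,j+2\},\qquad\mathsf R=\{j+1,j+3,j+4\}.$$
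Each costs $c_j$. Forbid $\mathsf R$ in the last block, and forbid $\mathsf R$ immediately followed by $\mathsf P$. The chosen sets are then disjoint, so all their unions have the same cost. The unions are distinct, since the last three positions of a block reveal its choice.

Let $u_b$ count the allowed words of length $b$, and let $e_b$ count those that start with $\mathsf Q$ or $\mathsf R$. Then $(u_0,e_0)=(1,0)$, and
$$u_b=2u_{b-1}+e_{b-1},\qquad e_b=u_{b-1}+e_{b-1}.$$
Hence $u_b=F_{2b+1}=\Omega(\varphi^{n/2})$. ∎

### Proof of Proposition 12

Put $\lambda=1/\alpha$, and scale so that $c_j=\lambda^{j-1}$. The windows $X(n,rc_n)$ with integer $r$ partition the subsets of $[n]$. Let $J$ be the number of nonempty ones, so that $J=O(\alpha^n)$. Windows with fewer than $2^n/(2J)$ members contain at most half of all subsets. With probability at least $1/2$, a uniformly random subset therefore lies in a window of size $\Omega((2/\alpha)^n)$.

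For the upper bound, let $Y=\sum_{j\ge1}\xi_j\lambda^{j-1}$, with independent uniform bits $\xi_j$. The law of $Y$ is an affine image of $\nu_\lambda$. If the first $i$ bits describe a member of $X(i,T)$, then
$$T-\lambda^{i-1}<Y\le T+\frac{\lambda^i}{1-\lambda}.$$
Fact 18 gives $2^{-i}|X(i,T)|=O_{\alpha,\varepsilon}(\lambda^{(1-\varepsilon)i})$. Hence $W(c)=O_{\alpha,\varepsilon}\big((2/\alpha^{1-\varepsilon})^n\big)$ for every $\varepsilon>0$. ∎

### Proof of Corollary 13

Each class satisfies condition 1 of Definition 9. Condition 2 follows from the trivial bound $2^n$, from Theorem 11, or from Proposition 12. For condition 3, use the subsets of size $\lfloor n/2\rfloor$ under equal costs, the explicit families in the proof of Theorem 11, or the random window in the proof of Proposition 12. Now apply Theorems 5, 7 and 10. ∎

### Proof of Theorem 14

Let $\Phi$ be a 3-CNF formula with $N$ variables and size $M\ge N$. Fix an integer $K$ with $(K+1)(1-\varepsilon)<K$, and put $m=M^K$ and $n=N(m+1)$. Give $v_1,\dots,v_n$ the costs $2^j$, modified as in (4). They form $N$ blocks of $m+1$ variables.

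For block $b$, let $x_b$ say that its top variable is chosen, and let $\bar x_b$ say that all its other variables are chosen. Substitute these for the literals of $\Phi$, and form the monotone circuit
$$D=\bigwedge_b(x_b\vee\bar x_b)\ \wedge\ \Phi(x,\bar x).$$
Apply Lemma 3. Number the remaining vertices, including the outcome, from $n+1$ onward, and give each $v_j$ among them the cost $2^j$.

Let $T$ be the total cost of the top variables. Since $T<2^{n+1}$, a solution of cost at most $T$ uses only $v_1,\dots,v_n$. To satisfy $x_b\vee\bar x_b$, it must pay at least the top cost in block $b$. It therefore pays exactly that cost in every block, and makes exactly one of $x_b,\bar x_b$ true. Thus it encodes a satisfying assignment. Conversely, a satisfying assignment gives a solution of cost $T$.

Finally, $|V|=O(M^{K+1})$, so $|V|^{1-\varepsilon}\le m$ for large $M$. The relative perturbation $2^{-m}$ is then at most $\delta$. ∎

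### Proof of Theorem 15

*Upper bound.* For each nonempty group of c-components, with union $S'$, find a cheapest member of $\mathbf{ID_1}(S')$. On the variables outside $S'$ this condition is closed under supersets, so Prune applies, and (W3) bounds the width. By Fact 1, an optimal collection is obtained from a cheapest partition of the c-components into groups, as in AEK. This last step needs no tests.

*Width of $c'$.* Let $z$ be the new variable, of cost $Z=2c([n])$. A set containing $z$ and a set avoiding it differ in cost by at least $c([n])$, so they share no window of length $c_i$. A window with ground set $\{z\}$ has at most one member. Hence $W(c')=W(c)$.

*Lower bound.* Let $X=X(i,T)$ be a largest window of $c$. Put $d=k-2$ and $h=\lfloor d/2\rfloor$. The outcomes, in order, are $d$ *switches* followed by $y$ and $y'$. All of them cost zero.

The $h$-element sets of switches form a window for unit weights. Apply Lemma 4 to this window and $X$. Then apply Lemma 3 with the circuits
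$$D_{\text{switch}}=z,\qquad D_y=z\wedge D_\psi,\qquad D_{y'}=z\wedge y\wedge[\text{at least }d-h\text{ switches are chosen}].$$
Give the new vertices infinite cost. There are no edges between outcomes, so $\mathcal G_{[S]}$ has $k$ c-components. We claim that
$$\mathrm{OPT}\le2Z+T\iff\psi\text{ accepts an inside set}.\tag{5}$$

Suppose $\psi$ accepts $B\cup J$, where $B\in X$ and $J$ consists of $h$ switches. Let $J'$ be the set of the other switches. The experiment $\{z\}\cup B\cup J$ identifies $y$ and the switches in $J'$. The experiment $\{z,y\}\cup J'$ identifies $y'$ and the switches in $J$. Together they cost at most $2Z+T$.

Conversely, take a solution of cost at most $2Z+T<3Z$. At most two of its experiments contain $z$. Let $A$ identify $y$, and let $A'$ identify $y'$. Both contain $z$, and they differ because $y\in A'\setminus A$. Each switch must be identified by an experiment that contains $z$, so it is missing from $A$ or from $A'$. Since $A'$ contains at least $d-h$ switches, $A$ contains at most $h$. The budget also gives $c(A\cap[i])\le T$. Thus $A$ is not high. As $D_\psi(A)=1$, the set $A$ is inside and accepted by $\psi$. This proves (5).

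Now compare $\psi\equiv0$ with the $|X|\binom dh$ circuits that each accept a single set $B\cup J$. Any one test distinguishes the first instance from at most one of the others. The argument of Theorem 5 gives the bound. ∎

### Proof of Corollary 16

Let $\Phi$ be a formula with $N$ variables. Use the preceding construction with $d=2N$, omitting the variables $[n]$ and the window $X$. Let $\psi$ apply $\Phi$ to the first $N$ switches. Every assignment to them extends to a set of exactly $N$ switches, so $\psi$ accepts an inside set if and only if $\Phi$ is satisfiable.

Give the outcomes the costs $2^1,\dots,2^k$, give $z$ the cost $Z=2^{k+2}$, and give the other vertices the costs $2^{k+4},2^{k+5},\dots$. The two experiments constructed for (5) cost less than $3Z$ in total. Conversely, a solution of cost less than $3Z$ uses only $z$ and outcomes, and uses $z$ at most twice, so the converse argument for (5) applies. Hence $\mathrm{OPT}<3Z$ if and only if $\Phi$ is satisfiable. ∎
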